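\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SR}{\operatorname{SR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cell}{\texttt{CELL}}
\newcommand{\scale}{\texttt{SCALE}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Layer-Wise Convergence without Momentum Buffers\\ via Lattice Confinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

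\begin{document}
\maketitle

\begin{abstract}
Optimal guarantees for stochastic nonconvex optimization under matrix-norm smoothness rely on a momentum buffer or a gradient accumulator as large as the model. The \scale{} optimizer of Glentis, Li, Han and Hong keeps momentum in one layer only, and its convergence theorem asserts a $T^{-1/4}$ rate under layer-wise smoothness in the $1\to2$ norm. We observe that this assertion fails for the layers without momentum. We then prove that, in the same setting, the optimal rate can be reached with a momentum buffer in \emph{no} layer. Our method, \cell{}, runs SGD inside the lattice cell that contains the current weights and occasionally rounds the weights to a new cell. It uses one stochastic gradient per step and fixed-point weights, and its only state is a random seed of logarithmic length per layer. The leading term of its error is $(\Delta/T)^{1/4}\big(\sum_l (L_lS_l^2)^{1/3}\big)^{3/4}$, where $L_l$ and $S_l$ are the smoothness and the total column noise of layer $l$. The bound has no dimension or logarithmic factors, and no algorithm with unlimited memory improves it by more than a constant. The upper bound extends to heavy-tailed noise. A variant with no state at all, which we do not know how to implement efficiently, works for arbitrary layer norms, including the spectral norm.
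\end{abstract}

\section{Introduction}

Many recent optimizers for large language models take steepest descent steps in a matrix norm. Their convergence proofs first average many stochastic gradients and then normalize the average. The average must be stored, which takes one extra number per parameter.

Glentis et al.~\cite{scale} asked how little must be added to SGD to pretrain such models well. Their optimizer \scale{} normalizes each gradient column and keeps momentum only in the output layer, and it performs very well in their experiments. Its convergence guarantee \cite[Theorem 3.1]{scale} asserts a $T^{-1/4}$ rate for arbitrary layer-wise momentum parameters $\beta_l$, including $\beta_l=0$. However, the usual momentum argument \cite{cm20} leaves an error proportional to $\sqrt{1-\beta_l}$ times the noise of layer $l$, and Proposition~\ref{prop:scale} below shows that the asserted rate is false. Repairing the argument means taking $\beta_l\to1$ in every noisy layer, which gives up the memory saving. This leaves the following question.

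\begin{tcolorbox}[colback=gray!20,colframe=black]
\centering
Under layer-wise matrix-norm smoothness, which layers need a momentum buffer for the optimal convergence rate?
\end{tcolorbox}

We show that none does. A stretch of SGD confined to a small region can do the work of momentum. Ordinarily the center of that region would have to be stored, at the same cost as the momentum. We place the centers on a lattice, so that the current center can be recomputed from the weights.

\paragraph{Contributions.}
By \emph{state} we mean everything carried from one gradient evaluation to the next, other than the weights and the fixed hyperparameters.
\emph{(i)} We introduce \cell{} (\underline{C}onfined st\underline{E}ps on a \underline{L}ayer-wise \underline{L}attice). It satisfies the bound of a method with full momentum, with a separate $\beta_l$ in each layer, while its state for an $m\times n$ layer is $O(\log m)$ bits (Theorem~\ref{thm:main}). The result requires only a $p$-th noise moment, $p\in(1,2]$. With one extra scalar per column, the step sizes adapt to the unknown noise levels of the columns.
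\emph{(ii)} Under bounded variance, the tuned rate is minimax optimal up to an absolute constant, for every profile of layer-wise smoothness and column-wise noise (Corollary~\ref{cor:rate} and Theorem~\ref{thm:lower}).
\emph{(iii)} For arbitrary layer norms, the same type of bound holds for a Markov chain on the weights alone (Theorem~\ref{thm:anynorm}).

\subsection{Related Works}

\paragraph{Guarantees in non-Euclidean norms.}
The analysis of normalized momentum by Cutkosky and Mehta~\cite{cm20} has been extended to general and layer-wise norms \cite{scion,gluon}, to dimension-free bounds under structured noise \cite{tale}, to row normalization \cite{rmnp}, and to heavy tails \cite{hps}. These methods store a full momentum. Large batches are an alternative \cite{zhanglin,rennala}, but at a fixed noise level per evaluation they accumulate a growing number of gradients in an array of the same size. Lower bounds in the spectral geometry appear in \cite{hps,zhanglin}.

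\paragraph{Methods with little state.}
SWAN~\cite{swan} and \scale{} update their hidden layers from the current gradient alone. Normalizing a single noisy gradient is known to cause non-convergence \cite{karimireddy,yang}. Blockwise Adam \cite{xie} needs one scalar per block, but its guarantee depends on the trace of a fixed diagonal matrix that dominates the Hessian everywhere; see also \cite{tale}. This trace can exceed the smoothness constant by a factor proportional to the width (Section~\ref{sec:norm}). In the Euclidean geometry, which is the setting of \cite[Theorem 2.1]{scale}, plain SGD is already optimal \cite{ghadimi,arjevani}. To our knowledge, no earlier method attains the optimal dimension-free rate under $1\to2$ smoothness and column-wise bounded variance without a model-sized buffer.

\paragraph{Weights as a store of gradient history.}
BinaryConnect~\cite{binaryconnect} accumulates gradients in clipped latent weights, and Helwegen et al.~\cite{helwegen} interpret those weights as inertia. ECO~\cite{eco} makes the opposite trade to ours: it discards the fine part of the weights and feeds it into the momentum.

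\section{Methodology}\label{sec:method}

We minimize $\ell(\theta)$ over $\theta=[\theta_1,\dots,\theta_L]$, where $\theta_l\in\RR^{m_l\times n_l}$ has columns $\theta_{l,j}$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\nabla_l$ for the gradient in layer $l$. The $1\to2$ norm and its dual are
\[
\|\theta_l\|=\max_j|\theta_{l,j}|,\qquad \|g_l\|_*=\sum_j|g_{l,j}|.
\]
For the whole model we set $\|\theta\|=\max_l\|\theta_l\|$ and $\|g\|_*=\sum_l\|g_l\|_*$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

\begin{assumption}\label{ass}
There are $p\in(1,2]$ and positive numbers $\Delta$, $L_l$, $\nu_{l,j}$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $\ell$ is differentiable, and the initial point satisfies $\ell(x^0)-\inf\ell\le\Delta$;
\item $\|\nabla_l\ell(\theta)-\nabla_l\ell(\vartheta)\|_*\le L_l\|\theta-\vartheta\|$ for all $l,\theta,\vartheta$;
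\item a query at $\theta$ uses a fresh independent sample and returns $g=\nabla\ell(\theta)+\zeta$, with $\E\zeta=0$ and $\E|\zeta_{l,j}|^p\le\nu_{l,j}^p$.
\end{enumerate}
We put $S_l=\sum_j\nu_{l,j}$.
\end{assumption}

For $p=2$ these are the hypotheses of \cite[Theorem 3.1]{scale}.\footnote{That paper writes $\|\cdot\|_{2\to\infty}$ for the dual of the $1\to2$ norm, and its proof measures column noise in the Euclidean norm. We use the actual dual, which is the sum of the column norms. It is at least the $2\to\infty$ operator norm.}
We first examine the two obvious ways of doing without momentum. Both propositions are proved in Appendix~\ref{app:method}.

\subsection{Gradient normalization and rescaling}\label{sec:norm}

In every layer but the last, \scale{} moves each column by a prescribed multiple of $-g_{l,j}/|g_{l,j}|$. The familiar obstruction to sign descent \cite{karimireddy,yang} applies to this rule.

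\begin{proposition}\label{prop:scale}
There is a problem with two $1\times1$ layers that satisfies Assumption~\ref{ass} with $p=2$ and $\Delta=L_l=S_l=1$, on which \scale{} has $\E|\nabla_1\ell(\theta^t)|>1/3$ for all $t$, for every deterministic sequence of learning rates.
\end{proposition}

All the matrix norms above agree on $1\times1$ matrices, so this contradicts \cite[Theorem 3.1]{scale} however its norms are read. The factor $T^{-1/4}$ on the noise term of that theorem first appears in the last display of its proof and does not follow from the preceding one. The experiments of \cite{scale} are not affected.

One can avoid the bias of normalization by giving each column a fixed step size. The number of steps then has to grow with the width.

\begin{proposition}\label{prop:sgd}
Consider one $1\times n$ layer, $\ell(\theta)=\log\big(\frac1n\sum_j\cosh\theta_j\big)$ and $x^0=(1,\dots,1)$. There is an oracle satisfying Assumption~\ref{ass} with $p=2$ and $\Delta=L_1=S_1=1$ such that SGD with any fixed column step sizes $\alpha_j\ge0$ has $\E\|\nabla\ell\|_*\ge1/9$ after $t$ steps, for all $t\le\sqrt n/(4\log 4n)$.
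\end{proposition}

For this function and $n\ge2$ we have $\partial_{jj}\ell\ge1/4$ at the point where $\cosh\theta_j=n-1$ and the other entries vanish. Every diagonal matrix dominating the Hessian therefore has trace at least $n/4$, although $L_1=1$.

\subsection{Confinement to a lattice cell}

In Proposition~\ref{prop:sgd}, a large move of a single column changes the gradient of all the others. We prevent this by keeping every column within distance $r$ of a center. In that region the loss is nearly linear, so projected SGD solves a nearly separate problem in each column.

The region must be recognizable from any of its points, and it must extend a distance of order $r$ along the negative gradient. Disjoint cubes of half-width $\rho=r/\sqrt m$ around the points of $4\rho\ZZ^m$ have the first property. They acquire the second after a random rotation. We use
\begin{equation}\label{eq:U}
U=H\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_m),\qquad
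H_{ik}=\frac{\cos(2\pi ik/m)+\sin(2\pi ik/m)}{\sqrt m},
\end{equation}
where the $\varepsilon_k$ are $4$-wise independent uniform signs. The Hartley matrix $H$ is orthogonal and can be applied in $O(m\log m)$ operations. The signs are generated from $4b$ random bits, where $b=\lceil\log_2(m+1)\rceil$: evaluate a random polynomial of degree at most three over $\mathbb F_{2^b}$ at $m$ distinct points, and keep one fixed bit of each value.

\section{The \cell{} Algorithm}\label{sec:alg}

The hyperparameters are an effective learning rate $\eta>0$ and numbers $\beta_l\in[0,1)$. Here $\beta_l$ is the probability that layer $l$ keeps its cell at a given step. Set
\[
q_l=1-\beta_l,\qquad r_l=\frac{\eta}{q_l},\qquad \rho_l=\frac{r_l}{\sqrt{m_l}},\qquad
M_l=\Big\lceil\frac1{2\sqrt{q_l}}\Big\rceil,\qquad h_l=\frac{\rho_l}{M_l}.
\]
The map $\SR_h$ rounds each entry independently and without bias to one of its two neighbors in $h\ZZ$, and fixes entries already in $h\ZZ$. The map $\operatorname{clip}_\rho$ clips each entry to $[-\rho,\rho]$. Layer $l$ is held in rotated coordinates $z_l=U_l\theta_l$. For a linear layer this amounts to applying $U_l$ to its input.

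\begin{algorithm}[ht]
\caption{\cell{}: Confined steps on a layer-wise lattice}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0$, $\eta$, $(\beta_l)$. Set $z_l=x_l^0$ and $U_l=I$.
\FOR{$t=1,\dots,T$}
\STATE Draw one $\omega_t$ uniformly from $[0,1]$, except that $\omega_1=0$.
\FOR{each layer $l$ with $\omega_t\le q_l$}
\STATE \emph{Reset:} draw a fresh $U'$ from \eqref{eq:U}; set $z_l\gets\SR_{4\rho_l}(U'U_l^\top z_l)$ and $U_l\gets U'$.
\ENDFOR
\STATE Query one stochastic gradient $g^t$ at $\theta^t=[U_1^\top z_1,\dots,U_L^\top z_L]$.
\FOR{each layer $l$ and column $j$}
\STATE $c\gets$ the point of $4\rho_l\ZZ^{m_l}$ nearest to $z_{l,j}$;
\STATE $z_{l,j}\gets\SR_{h_l}\big(c+\operatorname{clip}_{\rho_l}(z_{l,j}-c-\alpha^t_{l,j}U_lg^t_{l,j})\big)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $s_l(t)$ be the latest reset of layer $l$ at or before step $t$. We analyze two choices of step size:
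\[
\text{Option I: }\ \alpha^t_{l,j}=\frac{r_l\,q_l^{1/p}}{\nu_{l,j}},\qquad\qquad
\text{Option II: }\ \alpha^t_{l,j}=\frac{r_l}{\big(\sum_{i=s_l(t)}^t|g^i_{l,j}|^2\big)^{1/2}}.
\]
In Option II the step is zero if the denominator vanishes. With Option I the only state is the seed of each $U_l$, which is independent of the data. Option II adds one running sum per column. A step costs $O(\log(2m_l))$ operations per weight.

\paragraph{Connection to existing works.}
The column geometry and the use of a separate $\beta_l$ in each layer come from \cite{scale}. Option II is a restarted column-wise AdaGrad \cite{adagrad}, and its first step after a reset is, before clipping, the column-normalized step of \scale{}. Applying regret bounds over short stretches of a nonconvex trajectory is in the spirit of \cite{o2nc}, and geometric epoch lengths are used in \cite{scsg}. Random fast rotations followed by stochastic rounding are a standard tool of quantization \cite{suresh}, building on \cite{ailon}. Recovering a lattice point from a nearby vector is used for communication in \cite{davies}. The fact that projected gradient methods tolerate heavy tails on bounded domains is from \cite{liu,fatkhullin}. What we add is the use of lattice cells in place of the buffer, and an analysis of coupled layers that run on different time scales.

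\paragraph{Convergence of Algorithm~\ref{alg}.}
Our main result follows. All proofs for this section are in Appendix~\ref{app:alg}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\eta>0$, and suppose that $(1-\beta_l)T\ge1$ for all $l$. For Option II suppose also that $1-\beta_l\le10^{-3}$. Then Algorithm~\ref{alg} with either option satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\sum_{l=1}^L\E\|\nabla_l\ell(\theta^t)\|_*
\ \lesssim\ \frac{\Delta}{\eta T}+\sum_{l=1}^L\Big[\frac{\eta L_l}{1-\beta_l}+S_l(1-\beta_l)^{\frac{p-1}p}\Big].
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{ass} hold and let $T\ge10^3$. Define
\[
\Lambda=\sum_lL_l,\qquad W_p=\sum_lL_l^{\frac{p-1}{2p-1}}S_l^{\frac p{2p-1}},\qquad
\eta=\min\Big\{\Big(\frac{\Delta}{\Lambda T}\Big)^{\frac12},\Big(\frac{\Delta}{W_pT}\Big)^{\frac{2p-1}{3p-2}}\Big\},
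\]
and let $1-\beta_l$ be the point of $[1/T,10^{-3}]$ nearest to $(\eta L_l/S_l)^{p/(2p-1)}$. Then, with either option,
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^T\E\|\nabla\ell(\theta^t)\|_*
\ \lesssim\ W_p^{\frac{2p-1}{3p-2}}\Big(\frac\Delta T\Big)^{\frac{p-1}{3p-2}}+\sqrt{\frac{\Lambda\Delta}T}+\frac{\sum_lS_l}{T^{(p-1)/p}}.
\end{equation}
For $p=2$ the leading term is $(\Delta W_2^3/T)^{1/4}$, where $W_2=\sum_l(L_lS_l^2)^{1/3}$.
\end{corollary}

\begin{remark}[Layer-wise parameters]
With a common $\beta$, optimizing \eqref{eq:main} for $p=2$ gives $\Lambda(\sum_lS_l)^2$ in place of $W_2^3$. This is never smaller, by H\"older's inequality, and the ratio is unbounded: for $(L_1,L_2)=(1,\delta)$ and $(S_1,S_2)=(\sqrt\delta,1)$ it exceeds $1/(8\delta)$.

The weighted criterion $\sum_la_l\|\nabla_l\ell\|_*$ of \cite{scale} is covered by the substitution $\theta_l=a_l\theta_l'$. It replaces $S_l$ by $a_lS_l$ and $L_l$ by $a_lL_l\max_ka_k$. If Assumption~\ref{ass}(ii) holds with $\|\theta_l-\vartheta_l\|$ on the right, as the proof in \cite{scale} uses, then $L_l$ is replaced by $a_l^2L_l$.
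\end{remark}

\begin{remark}[One step size per layer]\label{rem:one}
Suppose that $p=2$ and only $\E|\zeta_l|^2\le\bar\sigma_l^2$ is known. With the single step size $\alpha_l=r_l\sqrt{q_ln_l}/\bar\sigma_l$ for the whole layer, \eqref{eq:main} holds with $S_l=\sqrt{n_l}\,\bar\sigma_l$. For one layer the leading term of the complexity is then $n_1L_1\bar\sigma_1^2\Delta\epsilon^{-4}$. Up to transposition, this is the order obtained in \cite{rmnp} with full momentum.
\end{remark}

\begin{remark}[Precision]\label{rem:precision}
In exact arithmetic any buffer could be hidden in remote digits of the weights. Algorithm~\ref{alg} has no such digits, since every entry of $z_l$ lies in $h_l\ZZ$. For $p=2$ and Option I, $h_l$ is within a factor of two of $\alpha_{l,j}\nu_{l,j}/\sqrt{m_l}$, the per-entry noise level of a single SGD step. The gradient history is carried by the position of each weight inside its cell, which takes $2M_l+1$ values. For $\beta_l=0.99$ there are eleven of them.
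\end{remark}

\paragraph{Proof sketch for Theorem~\ref{thm:main}.}
We follow the loss along an auxiliary sequence $y^t$ in which each layer is frozen between its resets. A reset occurs with probability $q_l$, so the expected change of $\ell(y^t)$ is governed by $q_l$ times the current displacement of layer $l$. A regret bound compares this displacement with the best corner of the cell. That corner gains order $r_l\|\nabla_l\ell\|_*$, and $q_lr_l=\eta$. It remains to control the interaction of layers with different radii. A symmetry argument charges the motion of layer $k$ within its cell to its own constant $L_k$. The shared variable $\omega_t$ ensures that the whole vector $y^t$ moves by $O(r_l)$ in expectation between resets of layer $l$, however many layers there are.

\paragraph{Optimality.}
A reduction to the Euclidean lower bound of Arjevani et al.~\cite{arjevani} shows that more memory would not improve the rate.

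\begin{theorem}\label{thm:lower}
Let $p=2$ and $x^0=0$. Fix any widths $n_l$ and any positive $\Delta,L_l,\nu_{l,j}$, and put $\Delta_l=\Delta(L_lS_l^2)^{1/3}/W_2$. If $T\ge T_0:=\max_lS_l^2/(L_l\Delta_l)$, then there are heights $m_l$ and a distribution over problems satisfying Assumption~\ref{ass} such that the queries of every randomized algorithm obey
\[
\E\|\nabla\ell(\theta^t)\|_*\gtrsim(\Delta W_2^3/T)^{1/4}\qquad\text{for all }t\le T.
\]
For $T\ge\max\{10^3,T_0,\Delta\Lambda^2/W_2^3\}$, this matches \eqref{eq:rate} up to an absolute constant.
\end{theorem}

In particular, no algorithm can replace $S_l$ by the smaller quantity $(\sum_j\nu_{l,j}^2)^{1/2}$ of \cite{scale} in a dimension-free bound on the dual norm.

\paragraph{Other norms.}
Theorem~\ref{thm:main} covers the geometry of row normalization by transposition, and that of sign descent by treating each entry as a column. Now give each layer an arbitrary norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and let $R_l=\max\{|x|:\|x\|\le1\}$ in layer $l$. Fix a maximal set $\mathcal N_l$ of points at pairwise distances greater than $2r_l$. We keep the reset times of Algorithm~\ref{alg} and change its two operations.
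\begin{itemize}[leftmargin=0.25in]
\item A reset replaces the layer $y$ by a random $c\in\mathcal N_l$ with $\E c=y$ and $\|c-y\|\le4r_l$.
\item A step finds the unique $c\in\mathcal N_l$ within distance $r_l$ of $\theta_l^t$. It replaces the layer by $\Pi_K(\theta_l^t-\alpha_lg_l^t)+e_l^t$, where $\Pi_K$ is the Euclidean projection onto $K=\{x:\|x-c\|\le r_l/2\}$.
\end{itemize}
The term $e_l^t$ models errors in writing the weights, and may be zero. We require that $\|e_l^t\|\le r_l/2$ and that, given the past, it has mean zero and $\E|e_l^t|^2\le q_lR_l^2r_l^2$.

\begin{theorem}\label{thm:anynorm}
Let Assumption~\ref{ass} hold for arbitrary layer norms, with the moment bound in (iii) replaced by $\E|\zeta_l|^p\le\nu_l^p$. The method above is well defined and has no state. If $q_lT\ge1$ and $\alpha_l=R_lr_lq_l^{1/p}/\nu_l$ for all $l$, it satisfies \eqref{eq:main} with $S_l=R_l\nu_l$. With the tuning of Corollary~\ref{cor:rate} it satisfies \eqref{eq:rate}.
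\end{theorem}

For one $m\times n$ layer with the spectral norm and $p=2$, the leading term of the complexity is $\min\{m,n\}L_1\nu_1^2\Delta\epsilon^{-4}$. This is the guarantee known for Muon with full momentum \cite{scion,hps}.

\section{Conclusion}

Under layer-wise $1\to2$ smoothness and column-wise bounded variance, the minimax rate is attainable without a momentum buffer in any layer. It suffices to confine SGD to a lattice cell and to change cells at a rate chosen for each layer.

These guarantees are for a new method, since \scale{} itself does not converge under the stated assumptions. We have not tested \cell{} in pretraining, and our constants are large. The method needs the fixed-point resolution of Remark~\ref{rem:precision}, and we claim nothing for coarser weights. The lower bound concerns $p=2$ and sufficiently tall columns. Finally, Theorem~\ref{thm:anynorm} bounds the number of gradient queries only, and an efficient version for the spectral norm remains open.

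\begin{thebibliography}{99}\small
\bibitem{ailon} N. Ailon and B. Chazelle. Approximate nearest neighbors and the fast Johnson--Lindenstrauss transform. \emph{STOC}, 2006.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023. arXiv:1912.02365.
\bibitem{binaryconnect} M. Courbariaux, Y. Bengio, and J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. \emph{NeurIPS}, 2015.
\bibitem{cm20} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem{o2nc} A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem{davies} P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, and D. Alistarh. New bounds for distributed mean estimation and variance reduction. \emph{ICLR}, 2021.
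\bibitem{rmnp} S. Deng, Z. Ouyang, T. Pang, Z. Liu, R. Jin, S. Yu, and Y. Yang. RMNP: Row-momentum normalized preconditioning for scalable matrix-based optimization. arXiv:2603.20527, 2026.
\bibitem{adagrad} J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 2011.
\bibitem{fatkhullin} I. Fatkhullin, F. H\"ubler, and G. Lan. Can SGD handle heavy-tailed noise? Preprint, 2025.
\bibitem{ghadimi} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 2013.
\bibitem{scale} A. Glentis, J. Li, A. Han, and M. Hong. Memory-efficient LLM pretraining via minimalist optimizer design. \emph{ICML}, 2026. arXiv:2506.16659.
\bibitem{helwegen} K. Helwegen, J. Widdicombe, L. Geiger, Z. Liu, K.-T. Cheng, and R. Nusselder. Latent weights do not exist: Rethinking binarized neural network optimization. \emph{NeurIPS}, 2019.
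\bibitem{hps} F. H\"ubler, T. Pethick, and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.
\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.
\bibitem{scsg} L. Lei and M. Jordan. Less than a single pass: Stochastically controlled stochastic gradient. \emph{AISTATS}, 2017.
\bibitem{liu} Z. Liu. Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. Preprint, 2025.
\bibitem{swan} C. Ma, W. Gong, M. Scetbon, and E. Meeds. SWAN: SGD with normalization and whitening enables stateless LLM training. \emph{ICML}, 2025.
\bibitem{eco} M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.
\bibitem{scion} T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls, and V. Cevher. Training deep learning models with norm-constrained LMOs. \emph{ICML}, 2025.
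\bibitem{gluon} A. Riabinin, E. Shulgin, K. Gruntkowska, and P. Richt\'arik. Gluon: Making Muon \& Scion great again! arXiv:2505.13416, 2025.
\bibitem{rennala} I. Sokolov, A. Tyurin, and P. Richt\'arik. Rennala NSGD: Asynchronous stochastic optimization beyond Euclidean geometry. arXiv:2610.38773, 2026.
\bibitem{suresh} A. T. Suresh, F. Yu, S. Kumar, and H. B. McMahan. Distributed mean estimation with limited communication. \emph{ICML}, 2017.
\bibitem{xie} S. Xie, M. A. Mohamadi, and Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. arXiv:2410.08198, 2024.
\bibitem{tale} S. Xie, T. Wang, B. Wu, and Z. Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.
\bibitem{yang} J. Yang, X. Li, I. Fatkhullin, and N. He. Two sides of one coin: The limits of untuned SGD and the power of adaptive methods. arXiv:2305.12475, 2023.
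\bibitem{zhanglin} J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:method}}\label{app:method}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
Take $\ell(\theta)=\log\cosh\theta_1+\log\cosh\theta_2$, start at $(1,1)$, and add an independent uniform sign to each partial derivative. The stated constants are valid. Since $|\tanh\theta_1|<1$, the normalized gradient of the first layer equals its noise. Hence $\theta_1^t-1$ is a symmetric random variable, and $\theta_1^t\ge1$ with probability at least $1/2$. This gives $\E|\tanh\theta_1^t|\ge\frac12\tanh1>\frac13$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Up to an additive constant, $\ell$ is the log-sum-exp of the $2n$ numbers $\pm\theta_j$. Its Hessian evaluated at $(u,w)$ is thus a covariance of two random variables bounded by $\|u\|$ and $\|w\|$, so $L_1=1$ is valid. Also $\ell\ge0$ and $\ell(x^0)<1$. Let the noise be $\pm n^{-1/2}$ in one uniformly chosen column, with a uniform sign, and zero elsewhere. Then $\nu_{1,j}=1/n$ and $S_1=1$. Put $A=\frac1n\sum_j|\sinh\theta_j|$. Since $\cosh\le1+|\sinh|$, we have $\|\nabla\ell(\theta)\|_*\ge A/(1+A)$. The case $t=0$ is immediate. Call column $j$ fast if $\alpha_j\ge\sqrt n\log4n$.

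Suppose that at least half of the columns are fast. At each step the noise hits a fast column with probability at least $1/2$. For at least one of the two signs, that column ends the step with $|\theta_j|\ge\log4n$, and then $A\ge1$. The expected gradient norm is therefore at least $1/8$.

Otherwise, at least $n/4$ columns are neither fast nor hit in the first $t\le n/4$ steps. While such a column lies in $[0,1]$, its partial derivative lies in $[0,1.2/n]$. It decreases by at most $1.2\,t\log(4n)/\sqrt n\le0.3$ in total. Hence $A\ge\frac14\sinh0.7\ge\frac18$, and the gradient norm is at least $1/9$.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

We work in the unrotated coordinates. Let $x^t$ be the weights at the end of step $t$. We call $(\omega_t)$ the clock and extend it by an independent uniform $\omega_{T+1}$. It is independent of the samples and of the random numbers used for rotations and rounding. The resets of layer $l$ divide $\{1,\dots,T\}$ into intervals, called epochs, each starting with a reset. Their number $N_l$ satisfies
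\begin{equation}\label{eq:N}
\E N_l=1+q_l(T-1)\le2q_lT.
\end{equation}
Within an epoch, $\theta_l^{t+1}=x_l^t$. Define
\[
y_l^t=x_l^{s_l(t)-1},\qquad v_l^t=\nabla_l\ell\big(y^{s_l(t)}\big),\qquad
P=\sum_lL_lr_l,\qquad Q=\sum_lS_lq_l^{1-1/p}.
\]
Thus $y^1=x^0$, and $y_l^{t+1}$ equals $x_l^t$ if $\omega_{t+1}\le q_l$ and $y_l^t$ otherwise. Both $y_l^t$ and $v_l^t$ are constant on each epoch of layer $l$. The right side of \eqref{eq:main} is $\Delta/(\eta T)+P+Q$. For fixed $T$ the iterates stay in a deterministic bounded set, so all expectations below are finite.

We begin with three consequences of layer-wise smoothness. They hold for arbitrary layer norms.

\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{ass}(i) and (ii), for all $\theta$, $\delta$ and $\eta>0$,
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\nabla\ell(\theta+\delta)-\nabla\ell(\theta)\|_*\le\sum_lL_l\|\delta_l\|$;
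\item $\ell(\theta+\delta)\le\ell(\theta)+\ip{\nabla\ell(\theta)}\delta+\sum_lL_l\|\delta_l\|^2$;
\item $\|\nabla\ell(x^0)\|_*\le\Delta/\eta+\eta\sum_lL_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose first that $\delta$ is supported on layer $l$. The function
\[
\theta\mapsto\ell(\theta+\delta)-\ell(\theta)=\int_0^1\ip{\nabla_l\ell(\theta+\tau\delta)}{\delta_l}\,d\tau
\]
is $L_l\|\delta_l\|$-Lipschitz with respect to $\|\cdot\|$. Its gradient therefore has dual norm at most $L_l\|\delta_l\|$. For general $\delta$, change one layer at a time.

(b) Move from $\theta$ to $\theta+\delta$ one layer at a time, in order of increasing $\|\delta_l\|$. While layer $l$ moves, the distance from $\theta$ is at most $\|\delta_l\|$, so $\nabla_l\ell$ differs from $\nabla_l\ell(\theta)$ by at most $L_l\|\delta_l\|$ in the dual norm. Integrate along this path.

(c) Apply (b) at $x^0$, choosing $\|\delta_l\|=\eta$ and $\ip{\nabla_l\ell(x^0)}{\delta_l}=-\eta\|\nabla_l\ell(x^0)\|_*$.
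\end{proof}

The next lemma lists all the properties of the cells that we use. For Algorithm~\ref{alg}, a \emph{block} means a column, and we put $D_l=r_l$.

\begin{lemma}\label{lem:cell}
Condition on the clock. Consider an epoch of layer $l$ that starts at step $s$, and put $c=\theta_l^s$, $y=y_l^s$ and $v=v_l^s$. There are a set $K$ and a point $u\in K$, both determined before $g^s$ is drawn, with the following properties.
\begin{enumerate}[label=(C\arabic*),nosep]
\item We have $\|c-y\|\le4r_l$. If $w\in K$, or if $w$ is one of the $\theta_l^t,x_l^t$ of the epoch, then $\|w-c\|\le r_l$ and each block of $w-c$ has Euclidean norm at most $D_l$.
\item $K$ is a product of closed convex sets, one per block. Each block of $x_l^t$ has the form $\tilde x^t+e^t$, where $\tilde x^t$ is the Euclidean projection of the gradient step onto that set. Given everything before it is drawn, $e^t$ has mean zero and $\E|e^t|^2\le q_lD_l^2$.
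\item Given steps $1,\dots,s-1$, we have $\E\ip v{u-y}\le-\frac25r_l\|v\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $l$ and take $K=c+U^\top[-\rho,\rho]^{m\times n}$. A reset changes each rotated entry by at most $4\rho$, and hence each column by at most $4r$. In rotated coordinates the faces of $K$ lie at multiples of $h$, so $\SR_h$ maps $K$ into itself. The nearest lattice point to every point of $K$ is its center. By induction, the algorithm recovers the same center throughout the epoch and never leaves $K$. This proves (C1). Clipping is the projection onto the cube, and the rounding error of a column has variance at most $mh^2/4=r^2/(4M^2)\le qr^2$. This proves (C2).

For (C3), fix $w\in\RR^m$ and let $\sigma_i^2=\E(Uw)_i^2=\sum_kH_{ik}^2w_k^2$. Then $\sum_i\sigma_i^2=|w|^2$ and $\sigma_i\le|w|\sqrt{2/m}$, so $\sum_i\sigma_i\ge|w|\sqrt{m/2}$. Four-wise independence gives $\E(Uw)_i^4\le3\sigma_i^4$. H\"older's inequality $\E X^2\le(\E|X|)^{2/3}(\E X^4)^{1/3}$ then gives $\E|(Uw)_i|\ge\sigma_i/\sqrt3$. Therefore
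\[
\E\sum_i|(Uw)_i|\ge|w|\sqrt{m/6}.
\]
The matrix $v$ is determined by the clock and by steps $1,\dots,s-1$, whereas $U$ is fresh. Put $u=c-\rho U^\top\operatorname{sign}(Uv)$. Applying the last display to each column of $v$ gives $\E\ip v{u-c}\le-r\|v\|_*/\sqrt6$. Finally, $\E[c\mid U]=y$ and $1/\sqrt6>2/5$.
\end{proof}

Write $u_l^t$ for the point $u$ of the epoch of layer $l$ that contains $t$. Define the two drift terms
\[
A_l^t=\|\nabla_l\ell(\theta^t)-\nabla_l\ell(y^t)\|_*,\qquad
B_l^t=\|\nabla_l\ell(y^t)-v_l^t\|_*,
\]
so that $\|\nabla_l\ell(\theta^t)-v_l^t\|_*\le A_l^t+B_l^t$.

\begin{lemma}\label{lem:drift}
We have $Z:=\sum_{t=1}^T\sum_l\E(A_l^t+B_l^t)\le25\,TP$.
\end{lemma}

\begin{proof}
By (C1), $\|\theta_k^t-y_k^t\|\le5r_k$ for every layer $k$. Lemma~\ref{lem:smooth}(a) gives $\sum_lA_l^t\le5P$. By Assumption~\ref{ass}(ii), it remains to show that
\begin{equation}\label{eq:move}
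\E\|y^t-y^{s_l(t)}\|\le20\,r_l.
\end{equation}
If $q_l=1$ then $s_l(t)=t$, so assume $q_l<1$. Condition on $s_l(t)=s$, put $a=t-s$, and let $J(q)$ be the number of $i\in(s,t]$ with $\omega_i\le q$. Each reset of layer $k$ moves $y_k$ by at most $5r_k=5\eta/q_k$. Hence
\[
\|y^t-y^s\|\le5\eta\max_k\frac{J(q_k)}{q_k}.
\]
Under the conditioning, $\omega_{s+1},\dots,\omega_t$ are independent and uniform on $(q_l,1]$. Thus $J(q)=0$ for $q\le q_l$, and for every $q>q_l$ the variable $J(q)$ is binomial with mean and variance at most $aq$. With $\lambda_i=2^iq_l$, monotonicity of $J$ gives
\[
\sup_{q>0}\frac{J(q)}q\le2\sup_{i\ge1}\frac{J(\lambda_i)}{\lambda_i}
\le2a+2\Big(\sum_{i\ge1}\frac{(J(\lambda_i)-\E J(\lambda_i))^2}{\lambda_i^2}\Big)^{1/2}.
\]
Since $\sum_{i\ge1}1/\lambda_i=1/q_l$, the conditional mean of the right side is at most $2a+2\sqrt{a/q_l}$. Unconditionally, $\Pr(a\ge i)\le(1-q_l)^i$, so $\E a\le1/q_l$. The mean is therefore at most $4/q_l$, which proves \eqref{eq:move}.
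\end{proof}

We can now reduce the theorem to a regret bound. Put
\[
\Gamma=\sum_{t=1}^T\E\|\nabla\ell(\theta^t)\|_*,\qquad
\Reg=\sum_l\frac1{r_l}\sum_{t=1}^T\E\ip{\nabla_l\ell(\theta^t)}{x_l^t-u_l^t}.
\]

\begin{proposition}\label{prop:descent}
We have $\frac25\Gamma\le\Delta/\eta+160\,TP+\Reg$.
\end{proposition}

\begin{proof}
The variable $\omega_{t+1}$ is independent of $(x^t,y^t)$, and $\|x_l^t-y_l^t\|\le5r_l$. Lemma~\ref{lem:smooth}(b) and $q_l=\eta/r_l$ give
\begin{equation}\label{eq:desc}
\E\ell(y^{t+1})-\E\ell(y^t)\le\eta\sum_l\frac1{r_l}\E\ip{\nabla_l\ell(y^t)}{x_l^t-y_l^t}+25\eta P.
\end{equation}
By (C1), $\|x_l^t-u_l^t\|\le2r_l$ and $\|u_l^t-y_l^t\|\le5r_l$. Splitting the displacement at $u_l^t$, we get
\[
\ip{\nabla_l\ell(y^t)}{x_l^t-y_l^t}
\le\ip{\nabla_l\ell(\theta^t)}{x_l^t-u_l^t}+\ip{v_l^t}{u_l^t-y_l^t}+2r_lA_l^t+5r_lB_l^t.
\]
By (C3), the second term on the right has mean at most $-\frac25r_l\E\|v_l^t\|_*$. Moreover, $\sum_{t,l}\E\|v_l^t\|_*\ge\Gamma-Z$. Summing \eqref{eq:desc} over $t$ and dividing by $\eta$ yields
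\[
-\Delta/\eta\le\Reg-\tfrac25(\Gamma-Z)+5Z+25\,TP.
\]
Lemma~\ref{lem:drift} completes the proof.
\end{proof}

\begin{lemma}\label{lem:I}
With Option I, $\Reg\le\frac72TQ$.
\end{lemma}

\begin{proof}
Fix a block and drop its indices. Write $g^t=\nabla^t+\zeta^t$ for its stochastic gradient, and let $d_t=|\theta^t-\tilde x^t|\le2D$. The projection inequality $\ip{\theta^t-\alpha g^t-\tilde x^t}{u^t-\tilde x^t}\le0$ implies
\[
\ip{\nabla^t}{\tilde x^t-u^t}\le\frac{|\theta^t-u^t|^2-|\tilde x^t-u^t|^2}{2\alpha}-\ip{\zeta^t}{\theta^t-u^t}+|\zeta^t|d_t-\frac{d_t^2}{2\alpha}.
\]
The inner product with $\zeta^t$ has mean zero. Using $\min\{a,b\}\le a^{p-1}b^{2-p}$, we have
\[
|\zeta^t|d_t-\frac{d_t^2}{2\alpha}\le\min\Big\{\frac{\alpha|\zeta^t|^2}2,\,2D|\zeta^t|\Big\}\le2\alpha^{p-1}D^{2-p}|\zeta^t|^p.
\]
By (C2), $\E\ip{\nabla^t}{e^t}=0$ and $\E|x^t-u^t|^2\le\E|\tilde x^t-u^t|^2+qD^2$. After we replace $\tilde x^t$ by $x^t$, the squared distances telescope within each epoch, starting from $|c-u|^2\le D^2$. Together with \eqref{eq:N}, this gives
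\begin{equation}\label{eq:regI}
\sum_{t=1}^T\E\ip{\nabla^t}{x^t-u^t}\le\frac{3qTD^2}{2\alpha}+2\alpha^{p-1}D^{2-p}\sum_{t=1}^T\E|\zeta^t|^p.
\end{equation}
For $\alpha=Dq^{1/p}/\nu$ the right side is at most $\frac72TD\nu q^{1-1/p}$. Divide by $r_l$ and sum over all blocks and layers.
\end{proof}

Remark~\ref{rem:one} follows in the same way, by summing \eqref{eq:regI} over the columns of a layer with a common $\alpha$ and $p=2$.

\begin{lemma}\label{lem:II}
With Option II and $\max_lq_l\le10^{-3}$, we have $\Reg\le0.15\,\Gamma+57\Delta/\eta+421\,TP+5\,TQ$.
\end{lemma}

\begin{proof}
\emph{Step 1: one column.} Drop the indices $l,j$. Let $G_t=(\sum_{i=s_l(t)}^t|g^i|^2)^{1/2}$, and let $G_I$ be its value at the end of epoch $I$. Projection is nonexpansive, so, with $0/0=0$,
\[
\ip{g^t}{\theta^t-u^t}\le\frac{G_t}{2r}\big(|\theta^t-u^t|^2-|\tilde x^t-u^t|^2\big)+\frac{r|g^t|^2}{2G_t}.
\]
The number $G_t$ is determined before $e^t$ is drawn. By (C2), replacing $\tilde x^t$ by $x^t$ therefore costs at most $\frac12qr\,\E G_t$ in expectation. These costs add up to at most $\frac r2\E\sum_IG_I$, because
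\[
q\sum_t\E G_t=\E\sum_t\mathbf 1\{\omega_{t+1}\le q\}G_t\le\E\sum_IG_I.
\]
On an epoch $I$, the sequence $G_t$ is nondecreasing and the squared distances are at most $4r^2$. After the replacement, summation by parts bounds the sum of the first terms by $2rG_I$. Since $|g^t|^2/G_t\le2(G_t-G_{t-1})$, where $G_{t-1}$ is read as zero at the start of $I$, the second terms sum to at most $rG_I$. Unbiasedness of $g^t$ now gives
\begin{equation}\label{eq:ada1}
\sum_t\E\ip{\nabla^t}{\theta^t-u^t}\le\tfrac72\,r\,\E\sum_IG_I.
\end{equation}

\emph{Step 2: one layer.} Let $v_I$ be the value of $v_l^t$ on an epoch $I$ of length $|I|$. The increments $x_l^t-\theta_l^t$ have norm at most $2r_l$, and their sum over $I$ has norm at most $r_l$. Hence
\begin{equation}\label{eq:ada2}
\sum_{t\in I}\ip{\nabla_l\ell(\theta^t)}{x_l^t-\theta_l^t}\le r_l\|v_I\|_*+2r_l\sum_{t\in I}(A_l^t+B_l^t).
\end{equation}
Write $g_l^t=v_I+(\nabla_l\ell(\theta^t)-v_I)+\zeta_l^t$. Minkowski's inequality and the monotonicity of $\ell_p$ norms give
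\[
\sum_jG_{I,j}\le\sqrt{|I|}\,\|v_I\|_*+\sum_{t\in I}(A_l^t+B_l^t)+\sum_j\Big(\sum_{t\in I}|\zeta_{l,j}^t|^p\Big)^{1/p}.
\]
Given the clock, the last term has mean at most $|I|^{1/p}S_l$. By H\"older's inequality, Jensen's inequality and \eqref{eq:N},
\[
\E\sum_I|I|^{1/p}\le T^{1/p}\,\E N_l^{1-1/p}\le\sqrt2\,Tq_l^{1-1/p}.
\]
Combining these bounds with \eqref{eq:ada1} and \eqref{eq:ada2}, we obtain
\begin{equation}\label{eq:ada3}
\Reg\le\tfrac92V+\tfrac{11}2Z+5\,TQ,\qquad V:=\E\sum_l\sum_I\sqrt{|I|}\,\|v_I\|_*.
\end{equation}

\emph{Step 3: bounding $V$.} Since $\sqrt k\le k/50+25/2$, we have $V\le(\Gamma+Z)/50+\frac{25}2V_0$, where
\[
V_0=\E\sum_l\sum_I\|v_I\|_*=\|\nabla\ell(x^0)\|_*+\sum_{t=2}^T\sum_l\E\big[\mathbf 1\{\omega_t\le q_l\}\|\nabla_l\ell(y^t)\|_*\big].
\]
By (C1), $\|y_k^t-\theta_k^{t-1}\|\le5r_k$ for all $k$. Lemma~\ref{lem:smooth}(a) shows that replacing $y^t$ by $\theta^{t-1}$ costs at most $5P$ for each $t$. The point $\theta^{t-1}$ is independent of $\omega_t$. Using also Lemma~\ref{lem:smooth}(c) and $\eta\sum_lL_l\le P$, we get
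\[
V_0\le\Delta/\eta+5\,TP+10^{-3}\,\Gamma.
\]
Substituting this bound and $Z\le25\,TP$ into \eqref{eq:ada3} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For Option I, Proposition~\ref{prop:descent} and Lemma~\ref{lem:I} give
\[
\frac\Gamma T\le\frac{5\Delta}{2\eta T}+400P+9Q.
\]
For Option II, Proposition~\ref{prop:descent} and Lemma~\ref{lem:II} give $\frac14\Gamma\le58\Delta/\eta+581\,TP+5\,TQ$. Each of these implies \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $q_l^\circ=(\eta L_l/S_l)^{p/(2p-1)}$. At $q_l=q_l^\circ$, both terms in the bracket of \eqref{eq:main} equal $(\eta L_l)^{(p-1)/(2p-1)}S_l^{p/(2p-1)}$. The chosen $q_l$ satisfies $1/q_l\le\max\{1/q_l^\circ,10^3\}$ and $q_l\le\max\{q_l^\circ,1/T\}$. The right side of \eqref{eq:main} is therefore at most
\[
\frac\Delta{\eta T}+2\eta^{\frac{p-1}{2p-1}}W_p+10^3\eta\Lambda+T^{-\frac{p-1}p}\sum_lS_l.
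\]
Substituting the value of $\eta$ gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the following result \cite[Theorem 3]{arjevani}. There are absolute constants $c_1,c_2>0$ with this property. For all $L',\Delta',\sigma>0$ and $0<\epsilon\le c_1\sqrt{L'\Delta'}$, there are a dimension $d$, a distribution over functions $F:\RR^d\to\RR$, and an oracle, such that:
\begin{itemize}[nosep]
\item $\nabla F$ is $L'$-Lipschitz in the Euclidean norm, and $F(0)-\inf F\le\Delta'$;
\item the oracle is unbiased and has variance at most $\sigma^2$;
\item the $t$-th query $w^t$ of every randomized algorithm satisfies $\E|\nabla F(w^t)|>\epsilon$ whenever $t<c_2L'\Delta'\sigma^2/\epsilon^4$.
\end{itemize}

Fix an absolute constant $0<c_3\le c_1$ with $c_3^4<c_2$, and set $\epsilon_l=c_3(L_l\Delta_lS_l^2/T)^{1/4}$. Since $T\ge T_0$, we have $\epsilon_l\le c_1\sqrt{L_l\Delta_l}$. Independently for each layer, draw a hard function $F_l$ with parameters $(L_l,\Delta_l,S_l,\epsilon_l)$, and let $m_l$ be its dimension. The cited bound then applies to all $t\le T$. Let $\pi_l\in\RR^{n_l}$ be the probability vector with entries $\nu_{l,j}/S_l$, and define
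\[
\ell(\theta)=\sum_lF_l(\theta_l\pi_l),\qquad g_l=\widehat g_l\,\pi_l^\top,
\]
where $\widehat g_l$ is an independent answer of the $l$-th oracle at $\theta_l\pi_l$.

We have $|\theta_l\pi_l-\vartheta_l\pi_l|\le\|\theta_l-\vartheta_l\|$, and $\|w\pi_l^\top\|_*=|w|$ for every vector $w$. Column $j$ of $g_l$ has variance at most $\pi_{l,j}^2S_l^2=\nu_{l,j}^2$, and $\sum_l\Delta_l=\Delta$. Thus Assumption~\ref{ass} holds. An algorithm for $\ell$ yields a randomized algorithm for $F_l$, which samples and simulates the other layers itself. Hence, for $t\le T$,
\[
\E\|\nabla\ell(\theta^t)\|_*=\sum_l\E|\nabla F_l(\theta_l^t\pi_l)|\ge\sum_l\epsilon_l=c_3\Big(\frac{\Delta W_2^3}T\Big)^{1/4}.
\]
For the last claim, $T\ge T_0$ gives $S_l/\sqrt T\le\epsilon_l/c_3$ for every $l$, and $T\ge\Delta\Lambda^2/W_2^3$ gives $\sqrt{\Lambda\Delta/T}\le(\Delta W_2^3/T)^{1/4}$. So the first term of \eqref{eq:rate} dominates the other two.
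\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anynorm}]
We drop the index $l$ and first construct the reset. By maximality, every point is within distance $2r$ of $\mathcal N$. Given $y$, the set $\mathcal F=\{c\in\mathcal N:\|c-y\|\le4r\}$ is finite. We claim that its convex hull contains $y$. Otherwise there is a $\phi$ with $\|\phi\|_*=1$ and $\ip\phi{c-y}<0$ for all $c\in\mathcal F$. Choose $w$ with $\|w\|=\ip\phi w=1$, and choose $c\in\mathcal N$ within distance $2r$ of $y+2rw$. Then $c\in\mathcal F$ and $\ip\phi{c-y}\ge2r-2r=0$, a contradiction. So some probability vector on $\mathcal F$ has mean $y$. We take the one of least Euclidean norm, which depends measurably on $y$ alone.

After each step the layer is within distance $r/2+r/2$ of its center. No other point of $\mathcal N$ is that close, so the center is recovered correctly and the method needs no state.

Now regard the whole layer as one block and put $D=Rr$. Properties (C1) and (C2) hold by construction. For (C3), choose $w$ measurably with $\|w\|\le1$ and $\ip vw=\|v\|_*$, and set $u=c-\frac r2w$. Then $\E\ip v{u-y}=-\frac r2\|v\|_*$. Lemmas~\ref{lem:smooth}, \ref{lem:drift} and \ref{lem:I} and Proposition~\ref{prop:descent} use the cells only through (C1)--(C3). In particular, the projection inequality in Lemma~\ref{lem:I} does not require $\theta^t\in K$. These results therefore apply with $S_l=D_l\nu_l/r_l=R_l\nu_l$, and they give \eqref{eq:main}. The proof of Corollary~\ref{cor:rate} then gives \eqref{eq:rate}.
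\end{proof}

\end{document}
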